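# Trained features and polynomial rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A random features model learns a random polynomial rule one degree at a time, reaching degree $K$ when the number of samples $P$ is of order $D^K$, where $D$ is the input dimension. We determine what happens on this step of the learning curve when the hidden weights are trained as well. For every $K\ge3$ and every width $N\ge D^{K-1+\delta}$, we prove the exact limits of the training and generalization errors of gradient descent after any fixed number of steps. Each neuron moves by a distance comparable to its norm. The inputs are spherical, the activation is smooth, and the degrees below $K$ are fitted by least squares. A single neuron follows the dynamics of a mixed $p$-spin glass, while the network as a whole is a polynomial student. It applies a spectral filter, which we compute, to the same Gram matrix that governs random features.

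## 1 Introduction

Wide networks whose hidden weights stay close to initialization are kernel machines [2], and their learning curves in high dimension are known in detail. Aguirre-López, Franz and Pastore [1] computed these curves for the random features model (RFM) with a mixed $p$-spin teacher, by mapping the RFM to a polynomial student. The mapping rests on the fact that different polynomial degrees do not interact. In their conclusions they ask how close a fully trained network is to this model, and whether the separation of degrees survives feature learning.

We answer these questions for gradient descent with $P\sim D^K$, $K\ge3$. In the setting of Sec. 2 we prove that:

- the separation of degrees survives: the trained network has no component above degree $K$, and its degree-$K$ component is a spectral filter of the degree-$K$ Gram matrix applied to the labels;
- the filter is determined by closed two-time equations, which describe one neuron moving in a mixed $p$-spin landscape generated by the residuals;
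- these statements hold for all $N\ge D^{K-1+\delta}$, and the exponent $K-1$ is optimal.

The proof uses no Gaussian equivalence hypothesis. Its main step shows that the average over neurons responds linearly to the residuals, although each neuron responds non-linearly. The error in this step is governed by $D/\sqrt P$, which is small exactly when $K\ge3$.

### 1.1 Related works

For fixed features, the staircase was established in [3], and the shape of its steps in [1,4,5,6]. The neural tangent model needs only about $P/D$ neurons to reach its kernel limit [7]. For trained features, the closest results are the following.

- The mean-field limit [8] and the field theory of [9] describe infinite width. They do not evaluate the resulting equations in the limit $P\sim D^K\to\infty$.
- Rigorous dynamical mean-field theory [10,11,12] covers $P\sim D$ and bounded width. A few large steps of wide networks on targets with low-dimensional structure are studied in [13,14].
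- Networks with quadratic activation have been analyzed at $P\sim D^2$ through their reduction to matrix problems [15,16].
- Montanari and Urbani [17] replace the network by a Gaussian process and derive spin-glass equations for it, non-rigorously, with $P/D$ fixed. The picture of a neuron as a $p$-spin system appears there. In that regime no tensor of order $K\ge3$ can be learned.

To our knowledge, no exact learning curve has been published for gradient descent outside the lazy regime at $P\sim D^K$, $K\ge3$. Our single-neuron equations are a self-consistent, discrete-time form of those of [18], proved for Gaussian disorder in [19]. The main tools are the cavity method and the Maurey–Pisier inequality [20], which we iterate as in [21].

## 2 The model

| Symbol | Definition |
|---|---|
| $Y_{\ell k}$, $k\le n_\ell$ | orthonormal spherical harmonics of degree $\ell$, with $n_\ell\sim D^\ell/\ell!$ |
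| $Q_\ell(x,x')$ | $n_\ell^{-1}\sum_kY_{\ell k}(x)Y_{\ell k}(x')$, so that $Q_\ell(x,x)=1$ |
| $X$, $Q$ | the sample, and the $P\times P$ matrix $Q_K(x_\mu,x_{\mu'})$ |
| $\mathcal P$ | projection in $L^2$ that removes the degrees below $K$ |
| $\Phi$, $\Pi$ | matrix $(Y_{\ell k}(x_\mu))_{\ell<K}$, and projection of $\mathbb R^P$ orthogonal to its columns |
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean, operator and Frobenius norms |

The inputs $x_1,\dots,x_P$ are independent and uniform on the sphere of radius $\sqrt D$. The labels are

$$y_\mu=\nu(x_\mu)+\sqrt\Delta\,z_\mu,\qquad \nu=\sum_{\ell=1}^B\frac{\tau_\ell}{\sqrt{n_\ell}}\sum_k\theta_{\ell k}Y_{\ell k},\tag{1}$$

with independent standard Gaussian $\theta_{\ell k}$ and $z_\mu$. This is the rotation-invariant version of the teacher of [1]. We write $\nu_{<K}=\nu-\mathcal P\nu$, $y'=y-\nu_{<K}(X)$ and $\Delta_K=\Delta+\sum_{\ell>K}\tau_\ell^2$.

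The student is

$$f(x)=p(x)+\frac\gamma N\sqrt{\frac PD}\sum_{i=1}^Na_i\,\sigma(w_i\cdot x).\tag{2}$$

The activation $\sigma$ is smooth, and each of its derivatives of order at least one is bounded. Examples are tanh, softplus and GELU. The term $p$ is a polynomial of degree less than $K$, kept at its least-squares optimum. It eliminates the modes belonging to the earlier steps of the staircase, whose curvature is larger by powers of $D$.

Initially the $w_i$ are independent $\mathcal N(0,I/D)$. Half of the $a_i$ equal $1$ and half equal $-1$. All neurons $u_i=(a_i,w_i)$ are trained by gradient descent, with step $\eta N/(\gamma P)$, on

$$\frac12\min_p\sum_\mu\big(y_\mu-f(x_\mu)\big)^2+\frac{\zeta\gamma P}{2N}\sum_i|u_i|^2.\tag{3}$$

Let $f_t$ be the student after $t$ steps, and let $r_t=y-f_t(X)$. We fix $K\ge3$, $\alpha,\gamma,\eta,\delta>0$ and $\zeta\ge0$, and take

$$D\to\infty,\qquad P/n_K\to\alpha,\qquad N\ge D^{K-1+\delta}.$$

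## 3 Generalization error

For centered Gaussian variables $h,h'$ with variances $q,q'$ and covariance $c$, put $\mu_\ell(q)=\mathbb E\sigma^{(\ell)}(h)$. Mehler's formula reads

$$\mathbb E\,\sigma'(h)\sigma'(h')=\sum_{\ell\ge1}\kappa_\ell,\qquad \kappa_\ell(q,q',c)=\frac{\mu_\ell(q)\mu_\ell(q')\,c^{\ell-1}}{(\ell-1)!}.\tag{4}$$

Set $\kappa_\perp=\sum_{\ell>K}\kappa_\ell$. By Gaussian integration by parts, these functions are smooth on $\{c^2\le qq'\}$ up to the boundary. Let $\mathrm{MP}_\alpha$ be the Marchenko–Pastur law with mean $1$ and variance $\alpha$, including its atom at zero when $\alpha>1$.

The effective theory consists of numbers $\mathsf a_t$, a scalar centered Gaussian process $\mathsf w_t$, and polynomials $\rho_t$. Start from $\mathsf a_0=1$ and $\mathsf w_0\sim\mathcal N(0,1)$, and define

$$\chi^\bullet_{ts}=\eta\,\mathsf a_t\mathsf a_sR_{ts}\,\kappa_\bullet\quad(\bullet=K,\perp),\qquad \rho_t(\lambda)=1-\gamma\sum_{s<t}(\chi^K_{ts}\lambda+\chi^\perp_{ts})\rho_s(\lambda),\tag{5}$$

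$$\Gamma_{ts}(q,q',c)=\int(\tau_K^2\lambda+\Delta_K)\,\rho_t\rho_s\,\big[\lambda\kappa_K+\kappa_\perp\big](q,q',c)\;\mathrm{MP}_\alpha(d\lambda),\tag{6}$$

$$\mathsf w_{t+1}=(1-\eta\zeta)\mathsf w_t+\eta\xi_t+\eta^2\sum_{s<t}\mathsf a_t\mathsf a_sR_{ts}\big(2\partial_q\Gamma_{ts}\,\mathsf w_t+\partial_c\Gamma_{ts}\,\mathsf w_s\big),\tag{7}$$

$$\mathsf a_{t+1}=(1-\eta\zeta)\mathsf a_t+\eta^2\sum_{s<t}\mathsf a_sR_{ts}\Gamma_{ts}.\tag{8}$$

The noise $\xi$ is centered Gaussian and independent of $\mathsf w_0$, with $\mathbb E\xi_t\xi_s=\mathsf a_t\mathsf a_s\Gamma_{ts}$. Except in the definition (6), the functions $\kappa_\bullet,\Gamma_{ts}$ and their derivatives are evaluated at $(C_{tt},C_{ss},C_{ts})$, where $C_{ts}=\mathbb E\mathsf w_t\mathsf w_s$. The response $R_{ts}$ is the coefficient of $\eta\xi_s$ in the solution $\mathsf w_t$ of the linear recursion (7). In particular $R_{s+1,s}=1$, and $R_{ts}=0$ for $t\le s$.

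These equations are explicit, one time step after another. They define the filter

$$\phi_t(\lambda)=\gamma\sum_{s<t}\chi^K_{ts}\,\rho_s(\lambda).\tag{9}$$

**Theorem 1.** *Fix $T$ such that $C_{tt}>0$ for all $t\le T$. For $s,t\le T$, the following limits hold in probability.*

*(i) The network is a polynomial student:*

$$\Big\|f_t-\nu_{<K}-\sum_\mu[\phi_t(Q)y']_\mu\,Q_K(\cdot,x_\mu)\Big\|_{L^2}\to0,\qquad \frac{|r_t-\rho_t(Q)y'|^2}{P}\to0.$$

*(ii) The training error $|r_t|^2/P$ tends to $\int(\tau_K^2\lambda+\Delta_K)\rho_t^2\,d\mathrm{MP}_\alpha$. The generalization error $\Delta+\|f_t-\nu\|^2_{L^2}$ tends to $\epsilon_g[\phi_t]$, where*

$$\epsilon_g[\phi]=\Delta_K+\tau_K^2+\alpha\int\lambda\big[(\tau_K^2\lambda+\Delta_K)\phi^2-2\tau_K^2\phi\big]\,\mathrm{MP}_\alpha(d\lambda).\tag{10}$$

*(iii) For any two neurons $i\ne j$ and any $\epsilon>0$,*

$$a_{i,0}a_{i,t}\to\mathsf a_t,\qquad w_{i,t}\cdot w_{i,s}\to C_{ts},\qquad D^{1/2-\epsilon}\,w_{i,t}\cdot w_{j,t}\to0.$$

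The hypothesis $C_{tt}>0$ only excludes an exact collapse of the hidden weights to zero. Sections 4–6 prove the theorem, with three technical parts deferred to the appendices.

## 4 Stability of the dynamics

### 4.1 Conventions

We write $A\prec b$ if $\|A\|_{L^p}\le C_{p,\epsilon}D^\epsilon b$ for all $p,\epsilon$ and all large $D$. This relation is stable under products, conditional expectations and maxima of polynomially many terms. All our variables have polynomially bounded moments, so a factor $\prec1$ can be pulled out of an average at the cost of $D^\epsilon$. In bounds that depend on a neuron $u$, we omit factors polynomial in $|u|$.

Write $x_\mu=\sqrt Dg_\mu/|g_\mu|$. Collect the $g_\mu$, $\theta$, $z$ and $\sqrt Dw_{i,0}$ in one standard Gaussian vector $\mathsf g$, the *disorder*. For a locally Lipschitz $G(\mathsf g)$ with values in a finite-dimensional normed space, the Maurey–Pisier inequality [20] states that

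$$\big\|\,\|G-\mathbb EG\|\,\big\|_{L^p}\le\frac\pi2\,\big\|\,\|\nabla G\cdot\mathsf g'\|\,\big\|_{L^p},\tag{11}$$

where $\mathsf g'$ is an independent copy of $\mathsf g$. We use two consequences, also conditionally on part of the disorder.

- **(P1)** $\mathbb E|G-\mathbb EG|^2\le C\,\mathbb E\|\nabla G\|_F^2$. Also, $\|\nabla G\|_F\prec b$ implies $|G-\mathbb EG|\prec b$.
- **(P2)** Let scalars $G_e$ be indexed by a set of polynomial diameter in $\mathbb R^{O(D)}$, with polynomial Lipschitz constant in $e$. If $\sup_e|\nabla G_e|\prec b$, then $\sup_e|G_e-\mathbb EG_e|\prec b\sqrt D$. This is (11) for the maximum over a net.

### 4.2 The landscape seen by a neuron

Let $\Psi(u,x)=a\,\mathcal P[\sigma(w\cdot\,)](x)$. For $\Lambda=(v_\mu,b_\mu)_{\mu\le P}$, with $v_\mu\in\mathbb R$ and $b_\mu\perp x_\mu$, put

$$\Lambda[\varphi]=\sum_\mu\big(v_\mu\varphi(x_\mu)+b_\mu\cdot\nabla\varphi(x_\mu)\big),\qquad H_\Lambda(u)=\frac{\Lambda[\Psi(u,\cdot)]}{\sqrt{PD}}.\tag{12}$$

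We write $H_v$ when $b=0$. Since $\Pi$ removes the low degrees, gradient descent on (3) is

$$u_{t+1}=(1-\eta\zeta)u_t+\eta\nabla H_{r_t}(u_t),\qquad r_t=\Pi\Big(y'-\gamma\sqrt{P/D}\,\langle\Psi(u_t,X)\rangle\Big),\tag{13}$$

where $\langle\cdot\rangle$ is the average over neurons.

For a large constant $M$, define $\|H\|_*=\max_{j\le3}\sup_u(1+|u|)^{-M}\|\nabla^jH(u)\|$. Appendix A shows that

$$\sup_{|\Lambda|\le1}\|H_\Lambda\|_*\prec D^{-1/2}.\tag{14}$$

The first equation in (13) makes sense for any *history* $r=(r_0,\dots,r_t)$. A *probe* is a neuron with a fresh initial condition and a uniformly random initial sign, which follows a history without acting on it. A probe may receive one *kick* $\varepsilon\omega$, added to $w$ at a prescribed time, where $\omega\sim\mathcal N(0,I/D)$ and $0\le\varepsilon\le1$. For probes, $\langle\cdot\rangle$ is the expectation over this private randomness.

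A *readout* $\tilde u=(\tilde a,\tilde w)$ consists of one of the $a_s$ and a linear combination of $w_0,\dots,w_{t+1},\omega$ with bounded deterministic coefficients. Its output is

$$G(x)=\sqrt{P/D}\,\langle\Psi(\tilde u,x)\rangle,\qquad\text{so that}\qquad v\cdot G(X)=P\,\langle H_v(\tilde u)\rangle.\tag{15}$$

### 4.3 Regular histories

Call a locally Lipschitz function $v(\mathsf g)\in\mathbb R^P$ *regular* if it has these three properties:

1. $\|\nabla v\|\prec1$.
2. It changes sign when $(\theta,z)$ is negated and the initial weights of the two halves of the network are exchanged.
3. It is unchanged by a common orthogonal transformation of the samples, the teacher and the initial weights, and by permutations of the initial weights within each half. It is equivariant under permutations of the samples $3,\dots,P$.

Samples $1$ and $2$ are exempted for the cavity argument. Regular vectors form a linear space. The vector $y'$ is regular, by (A3) and $|\nabla\nu(x_\mu)|\prec1$.

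The next lemma, proved in Appendix B, says that neurons which depend smoothly on the disorder are as well spread as independent ones.

**Lemma 2.** *Let $U=(u_1,\dots,u_n)$, with $n\asymp P/D$, be a function of the disorder such that $\max_i|u_i|\prec1$ and $\|\nabla U\|\prec D^{-1/2}$. Assume that the law of $(X,U)$ is invariant under $O(D)$, under permutations of the neurons, and under permutations of the samples $3,\dots,P$. Then, averaging over these $n$ neurons,*

$$\sup_{|\Lambda|\le1}\langle|\nabla H_\Lambda(u)|^2\rangle\prec\frac1P,\qquad \sup_{|\Lambda|\le1}\langle\|\nabla^2H_\Lambda(u)\|_F^2\rangle\prec\frac DP.\tag{16}$$

*The same bounds hold when $\Lambda$ is carried by an independent sample $X'$ of size $P$. Moreover, $|\langle w\rangle|\prec\sqrt{D/P}$ and $|\langle\nabla_x\Psi(u,x_\mu)\rangle|\prec\sqrt{D/P}$, where $\nabla_x$ is the tangential gradient.*

From now on $\Pi$ is multiplied by a Lipschitz cutoff in $\lambda_{\min}(\Phi^\top\Phi/P)$, equal to $1$ above $3/4$ and to $0$ below $1/2$. By (A3), this changes the dynamics only on an event of probability smaller than every power of $D$.

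**Proposition 3.** *Let the history be regular, and let $G$ be the output of a readout, averaged over the network or over probes. Then $G(X)$ is regular. As a function of the history, it satisfies*

$$\|\nabla_rG(X)\|\prec1,\qquad\|\nabla_r^2G(X)\|\prec D^{-1/2},$$

*and so does $G(X')$. Finally, $\Pi$ preserves regularity.*

*Proof.* A regular $v$ has $\mathbb E[v|X]=0$. Hence (P1), (P2) and (14) give

$$|Bv|\prec\|B\|_F\ \text{ for matrices }B=B(X),\qquad\|H_v\|_*\prec1.\tag{17}$$

In particular $\max_\mu|r_{s,\mu}|\prec1$ and $|u_s|\prec1$. Under a unit variation of the disorder,

$$\delta u_{s+1}=\big[1-\eta\zeta+\eta\nabla^2H_{r_s}(u_s)\big]\delta u_s+\eta\nabla H_{\Lambda_s}(u_s),\qquad\Lambda_s=(\delta r_{s,\mu},\,r_{s,\mu}\delta x_\mu)_\mu,\tag{18}$$

with $|\Lambda_s|\prec1$. The same formula, with $\delta x=0$, describes a unit variation of the history.

Split each half of the network into blocks of size $n\asymp P/D$. At time zero a block satisfies the hypotheses of Lemma 2. If it does so at time $s$, the sum of $|\nabla H_{\Lambda_s}|^2$ over the block is $\prec n/P\asymp1/D$. By (18) it then satisfies them at time $s+1$. For probes, apply this argument to a block of independent probes of one sign, whose Gaussian variables are added to the disorder, and take the expectation over them.

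Thus Lemma 2 applies at all times and to all readouts. Uniformly over unit variations,

$$|\delta\tilde u|\prec D^{-1/2},\qquad\langle|\delta\tilde u|^2\rangle\prec1/P.\tag{19}$$

For a unit vector $v$, the variation of (15) through the neurons is $P\langle\nabla H_v\cdot\delta\tilde u\rangle\prec1$, by (16) and (19). This bounds $\nabla_rG$. The explicit dependence of $G(x_\mu)$ on $x_\mu$ has gradient $\prec1$, by the last assertion of Lemma 2. Negating the history and the initial sign maps a trajectory $(a,w)$ to $(-a,w)$, which gives property 2. Property 3 is inherited. So $G(X)$ is regular.

Now differentiate (18) along a second unit variation $\delta'$ of the history. The source terms are

$$\nabla^3H_{r_s}[\delta u,\delta'u],\qquad\nabla^2H_{\delta r_s}\,\delta'u,\qquad\nabla^2H_{\delta'r_s}\,\delta u.$$

By (14) and (19), each has one factor $\prec D^{-1/2}$ and one factor of mean square $\prec1/P$. Hence $\langle|\delta\delta'\tilde u|^2\rangle\prec1/(DP)$, and

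$$v\cdot\delta\delta'G(X)=P\big\langle\nabla^2H_v[\delta\tilde u,\delta'\tilde u]+\nabla H_v\cdot\delta\delta'\tilde u\big\rangle\prec D^{-1/2}.$$

The same computations apply on $X'$.

Finally, where the cutoff equals $1$, we have $\delta\Pi=-\Pi\,\delta\Phi\,\Phi^+-(\Phi^+)^\top\delta\Phi^\top\Pi$, with $\|\Phi^+\|\le2P^{-1/2}$. Let $v$ be regular, and let $p$ be its least-squares polynomial. Then $(\delta\Phi\,\Phi^+v)_\mu=\nabla p(x_\mu)\cdot\delta x_\mu$. By (17), both $\max_\mu|\nabla p(x_\mu)|$ and $\max_\mu|(\Pi v)_\mu|$ are $\prec1$. By (A3), $|\delta\Phi^\top\Pi v|\prec\sqrt P$. Hence $|\delta\Pi\,v|\prec1$. Elsewhere the derivative is polynomially bounded, on a negligible event. ∎

By induction, the true residuals $r_t$ are regular.

## 5 Linear response and polynomial models

Define the *reference system* by replacing the network with probes and dropping $\Pi$:

$$\bar r_t=y'-\gamma\sqrt{P/D}\,\langle\Psi(u_t,X)\rangle.$$

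Here the probes follow $\bar r_0,\dots,\bar r_{t-1}$ and receive no kick. This history is regular, and it does not depend on the initial weights of the network.

For a readout, let $\mathcal R_s=\partial\tilde u/\partial u_{s+1}$ be the response matrix at fixed history. Put $\tilde R_s=D^{-1}\mathbb E\operatorname{Tr}(\partial\tilde w/\partial w_{s+1})$ and

$$\tilde\chi_s^\bullet=\eta\,\mathbb E[\tilde aa_s]\,\tilde R_s\;\kappa_\bullet\big(\mathbb E|\tilde w|^2,\ \mathbb E|w_s|^2,\ \mathbb E\,\tilde w\cdot w_s\big).$$

By (19) and (P1), the scalars inside these expectations fluctuate by $\prec D^{-1/2}$.

**Proposition 4.** *Consider probes in the reference history. If $\mathbb E|\tilde w|^2$ and $\mathbb E|w_s|^2$, $s\le t$, are bounded away from zero, then*

$$\frac1P\,\mathbb E\Big|G(X)-\sum_s(\tilde\chi^K_sQ+\tilde\chi_s^\perp)\bar r_s\Big|^2+\mathbb E\Big\|G-\sum_s\tilde\chi^K_s\,Q_K(\cdot,X)\bar r_s\Big\|_{L^2}^2\prec D^{-1/2}.$$

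*Proof.* By (18), $\partial G(x)/\partial r_{s,\mu}=J_s(x,x_\mu)$, where

$$J_s(x,x')=\frac\eta D\big\langle\nabla\Psi(\tilde u,x)^\top\mathcal R_s\nabla\Psi(u_s,x')\big\rangle.\tag{20}$$

Appendix C evaluates this kernel at independent points $x,x'$ that are also independent of a regular history:

$$\mathbb E\big(J_s(x,x')-\tilde\chi^K_sQ_K(x,x')\big)^2\prec\frac{D^{-1/2}}P,\qquad J_s(x,x)-\tilde\chi^K_s-\tilde\chi_s^\perp\prec D^{-1/2}.\tag{21}$$

We transfer (21) to the training points. Let $\bar r^{(1)}$ and $\bar r^{(12)}$ be the reference histories in which the indicated residuals are set to zero at every step. They are regular and independent of the removed samples. The segments joining $\bar r$ to $\bar r^{(1)}$, and $\bar r^{(1)}$ to $\bar r^{(12)}$, consist of regular histories, so the bounds of Proposition 3 can be integrated along them.

A removed coordinate is $\prec1$ by (17). The first-derivative bound and induction on time therefore give

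$$|\bar r-\bar r^{(1)}|+|\bar r^{(1)}-\bar r^{(12)}|\prec1.$$

By the second-derivative bound, each removal changes the matrices $J_s(X,X)$ and $J_s(X',X)$ by $\prec D^{-1/2}$ in operator norm. By (14) and (19), it also changes $\tilde\chi^\bullet_s$ by $\prec D^{-1/2}$.

Remove sample 1 and consider the first row of $J_s(X,X)$. Its diagonal entry changes by $\prec D^{-1/2}$. The changes of its other entries are exchangeable, so the change of $J_s(x_1,x_2)$ has mean square $\prec1/(DP)$.

Next remove sample 2 and consider the second column of $J_s(X',X)$. The point $x_1$ is now exchangeable with the points of $X'$. So the further change of $J_s(x_1,x_2)$ also has mean square $\prec1/(DP)$.

After both removals (21) applies. A single column removal treats $J_s(x,x_1)$ for a fresh $x$. Summing over entries, in the history $\bar r$,

$$\frac1P\,\mathbb E\|J_s(X,X)-\tilde\chi_s^KQ-\tilde\chi_s^\perp I\|_F^2+\mathbb E\,|J_s(x,X)-\tilde\chi_s^KQ_K(x,X)|^2\prec D^{-1/2}.$$

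The two differences in the statement are odd in $(\theta,z)$, so they have mean zero given $X$. Their Jacobians in $(\theta,z)$ are the matrices just bounded, multiplied by $\nabla\bar r_s$ and summed over $s$. Since $\|\nabla\bar r_s\|\prec1$, (P1) concludes the proof. ∎

## 6 Mean-field calculation

### 6.1 Equations for the order parameters

For a probe without a kick in the reference system, let

$$\mathsf a_t^D=\mathbb E[a_0a_t],\qquad C^D_{ts}=\mathbb E\,w_t\cdot w_s,\qquad R^D_{ts}=D^{-1}\mathbb E\operatorname{Tr}(\partial w_t/\partial w_{s+1}).$$

We show by induction that these converge to the quantities of Sec. 3. This is clear at time zero. Suppose it holds up to time $t\le T$.

Apply Proposition 4 with $\tilde u=u_s$ for each $s\le t$, and recall from (A3) that $\|Q\|\prec1$. We obtain

$$\mathbb E|\bar r_s-\rho_s^D(Q)y'|^2\prec PD^{-1/2},$$

where $\rho^D_s$ is defined by (5) with the coefficients $\tilde\chi$. By the induction hypothesis, $\rho_s^D\to\rho_s$.

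Given $X$, the covariance of $y'$ is $\tau_K^2Q+\Delta_KI+E$, where $E$ is the off-diagonal part of $\sum_{\ell>K}\tau_\ell^2Q_\ell(X,X)$. Since $\mathbb EQ_\ell(x,x')^2=1/n_\ell$, we have $\mathbb E\|E\|_F^2=O(P/D)$. Together with (A7), this gives, for $j=0,1$,

$$P^{-1}\mathbb E\,\bar r_t^\top Q^j\bar r_s\to\int\lambda^j(\tau_K^2\lambda+\Delta_K)\rho_t\rho_s\,d\mathrm{MP}_\alpha.$$

Let $\Gamma^D_{ts}$ be (6) with the two integrals replaced by these finite-$D$ values. Take the scalar product of Proposition 4 with $\bar r_t$ and use (15). For every readout covered by that proposition,

$$\mathbb E H_{\bar r_t}(\tilde u)=\eta\sum_{s\le t}\mathbb E[\tilde aa_s]\,\tilde R_s\,\Gamma^D_{ts}\big(\mathbb E|\tilde w|^2,\mathbb E|w_s|^2,\mathbb E\,\tilde w\cdot w_s\big)+O(D^{-1/4+\epsilon}).\tag{22}$$

All the equations follow from this identity.

*Second layer.* Take $\tilde u=(a_0,w_t)$. The left side is $\mathbb E[a_0\,\partial_aH_{\bar r_t}(u_t)]$, so (13) gives (8) in the limit.

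*Gradients.* Let $v$ be one of $w_0,\dots,w_{t+1},\omega$. Apply (22) to $\tilde u=(a_t,w_t+\varepsilon'v)$ with $\varepsilon'=D^{-1/8}$, subtract the case $\varepsilon'=0$, and divide by $\varepsilon'$. Since $\|H_{\bar r_t}\|_*\prec1$,

$$\mathbb E[v\cdot\nabla_wH_{\bar r_t}(u_t)]=\eta\sum_{s\le t}\mathbb E[a_ta_s]\Big[R^v_s\,\Gamma^D_{ts}+R^D_{ts}\big(2\partial_q\Gamma^D_{ts}\,\mathbb E\,w_t\cdot v+\partial_c\Gamma^D_{ts}\,\mathbb E\,w_s\cdot v\big)\Big]+O(D^{-1/8+\epsilon}).\tag{23}$$

Here $R^v_s=R^D_{ks}$ if $v=w_k$, and $R^v_s=0$ if $v=\omega$. For a kicked probe, the order parameters in (23) are those of that probe.

*Response.* For $k<t$, kick the probe at time $k+1$ with $\varepsilon=D^{-1/16}$. By (17), this changes the order parameters by $\prec\varepsilon$. Gaussian integration by parts gives $\mathbb E\,w_s\cdot\omega=\varepsilon R^D_{sk}$. Multiply (13) by $\omega$, use (23) with $v=\omega$, and divide by $\varepsilon$. In the limit,

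$$R_{t+1,k}=(1-\eta\zeta)R_{tk}+\eta^2\sum_{s<t}\mathsf a_t\mathsf a_sR_{ts}\big(2\partial_q\Gamma_{ts}R_{tk}+\partial_c\Gamma_{ts}R_{sk}\big).$$

With $R_{t+1,t}=1$, this is the response equation of (7).

*Correlation.* Multiply (13) by $v=w_k$, first for $k\le t$ and then for $k=t+1$, and use (23). The limiting equations are those obtained by multiplying (7) by $\mathsf w_k$, because

$$\mathbb E\,\xi_t\mathsf w_k=\eta\sum_sR_{ks}\,\mathsf a_t\mathsf a_s\Gamma_{ts}.$$

This completes the induction.

### 6.2 Finite width and proof of Theorem 1

Write $G^N_t(r)$ and $G_t(r)$ for the outputs on $X$ of the network and of the probes in a history $r$. Then

$$|r_t-\bar r_t|\le\gamma|G_t^N(r)-G^N_t(\bar r)|+\gamma|G^N_t(\bar r)-G_t(\bar r)|+|(I-\Pi)\bar r_t|.$$

By Proposition 3 on the segment from $r$ to $\bar r$, the first term is at most $\sum_{s<t}|r_s-\bar r_s|$ times a factor $\prec1$. In the history $\bar r$ the neurons are independent probes, each with output of norm $\prec P/\sqrt D$. So the second term is $\prec P/\sqrt{DN}$. The third is $\prec\sqrt{P/D}$ by (17). By induction,

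$$\frac{|r_t-\bar r_t|^2}P\prec\frac P{DN}+\frac1D=O(D^{-\min(\delta,1)}).\tag{24}$$

The same argument on $X'$, averaged over $X'$, shows that the two outputs are close in $L^2$.

The student equals $\nu_{<K}+\gamma G^N_t$ plus the least-squares polynomial of the regular vector $y'-\gamma G_t^N(X)$. By (17), this polynomial has squared $L^2$ norm $\prec1/D$. Proposition 4 and Sec. 6.1 now give (i).

For (ii), put $v=\phi_t(Q)y'$. The function $Q_K(\cdot,X)v$ has degree $K$ and squared norm $v^\top Qv/n_K$. Its scalar product with $\nu$ is $v\cdot\nu_K(X)/n_K$, where $\nu_K$ is the degree-$K$ part of the teacher. Given $X$, these two quantities and $|\rho_t(Q)y'|^2/P$ fluctuate by $\prec P^{-1/2}$, by (P1). Their conditional means converge by (A7), as in Sec. 6.1. Since $\|\mathcal P\nu\|_{L^2}^2\to\sum_{\ell\ge K}\tau_\ell^2$, this proves (ii).

For (iii), the bounds (19) and (24), with exchangeability, show that each neuron is close to the probe with the same initial condition. The order parameters of that probe concentrate. Finally, $w_{i,t}\cdot w_{j,t}$ fluctuates by $\prec D^{-1/2}$, by (19). Its mean is $\prec D/P$, by exchangeability and the bound on block averages of $w$ in Lemma 2. ∎

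## 7 Comparison with random features networks

**The best filter.** For $N\gg P$, ridge regression with random features has error (10) with $\phi=1/(\lambda+\zeta_{\rm eff})$, for an effective ridge $\zeta_{\rm eff}$ [1,4,6]. Suppose $\tau_K\neq0$, and let $\phi_*=1/(\lambda+\Delta_K/\tau_K^2)$. Completing the square gives

$$\epsilon_g[\phi_t]=\epsilon_g[\phi_*]+\alpha\int\lambda(\tau_K^2\lambda+\Delta_K)(\phi_t-\phi_*)^2\,d\mathrm{MP}_\alpha.$$

The last term is the exact excess error of the trained network over the best polynomial ridge student.

**The lazy limit.** As $\eta\to0$ with $\gamma\eta$ fixed, $\mathsf a_t$, $C_{ts}$ and $R_{ts}$ (for $s<t$) tend to $1$. Then $\rho_t=[1-\gamma\eta(\lambda\kappa_K+\kappa_\perp)]^t$, which is gradient descent with the tangent kernel. At fixed $\eta$ the neurons move macroscopically. For $\zeta=0$, already $C_{11}=1+\eta^2\Gamma_{00}$ and $C_{10}=1$.

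**Missing Hermite coefficients.** If $\mu_K(1)=0$, the theory of [1] predicts that the RFM does not learn degree $K$. The lazy limit does not learn it either. A trained network can.

Suppose also that $\mu_{K+2}(1)\ne0$, $\tau_K\ne0$ and $\zeta=0$. Fix $\gamma$ and let $\eta$ be small. Let $\sigma_\perp$ be the part of $\sigma$ of Hermite degree above $K$. At $(1,1,1)$,

$$2\partial_q\kappa_\perp+\partial_c\kappa_\perp=\tfrac12\mathbb E[(h^2-1)\sigma_\perp'(h)^2]\ge-\tfrac12\kappa_\perp.$$

So (7) gives $C_{22}\ge1+3\eta^2\Gamma_{00}+o(\eta^2)$. Both $C_{11}$ and $C_{22}$ are therefore slightly larger than $1$. Since $\mu_K'=\mu_{K+2}/2$, we get $\mu_K(C_{11})\mu_K(C_{22})>0$. Hence $\phi_2$ is a small positive constant, and $\epsilon_g[\phi_2]<\Delta_K+\tau_K^2$.

**The width.** Suppose $N\le D^{K-1-\delta}$. For networks (2) with polynomially bounded neurons, the functions $\mathcal Pf$ have an $o(1)$-net in $L^2$ of size $e^{O(ND\log D)}=e^{o(n_K)}$. The scalar product of $\mathcal P\nu$ with a fixed unit function is Gaussian with variance $O(1/n_K)$. By a union bound, all these networks have error at least $\Delta_K+\tau_K^2-o(1)$. Thus the exponent $K-1$ in Theorem 1 cannot be lowered. The RFM needs $N$ of order $D^K$.

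## 8 Conclusions and perspectives

From the cubic step of the staircase onward, the polynomial picture of [1] remains exact under feature learning by gradient descent. The motion of the hidden weights enters the predictor only through the filter $\phi_t$, which is fixed by (5)–(9).

Several cases remain open. At $N\asymp D^{K-1}$, the sampling term in (24) is of order one, and we expect additional noise and reaction terms. Proposition 3 still holds there. We also do not treat a number of steps growing with $D$, non-smooth activations, or classification labels. Removing the least-squares polynomial from (2) would require following the lower degrees on their faster time scales.

## A Results on spherical harmonics and random matrices

We use the matrix Chernoff inequality [22] in the following form. If $B_i$ are independent positive matrices of polynomial size, with $\|\sum\mathbb EB_i\|\prec b$ and $\max\|B_i\|\prec b$, then $\|\sum B_i\|\prec b$.

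**(A1)** $\sup_{|e|=1}\sum_\mu|e\cdot x_\mu|^{2K}\prec P$. Indeed, by Chevet's inequality and Gaussian concentration, a $P\times D$ Gaussian matrix has $\ell_2\to\ell_{2K}$ norm $\prec\sqrt D+P^{1/2K}$.

**(A2)** The Hadamard powers satisfy $\|(XX^\top)^{\odot m}\|\prec PD^{(m-1)_+}$, by Schur's product bound. For $m\ge2K$ they satisfy $\|(XX^\top)^{\odot m}\|\prec D^m$, by Gershgorin's theorem and $|x_\mu\cdot x_{\mu'}|\prec\sqrt D$ for $\mu\neq\mu'$.

**(A3)** For fixed $\ell$, $\sup_{|\Lambda|\le1}\sum_k\Lambda[Y_{\ell k}]^2\prec P+n_\ell$. This is matrix Chernoff applied to $Y_\ell Y_\ell^\top$ and $\nabla Y_\ell\nabla Y_\ell^\top$, which have means $O(1)I$ and constant traces $O(n_\ell)$. The lower-tail Chernoff bound gives $\Phi^\top\Phi\succeq\frac34PI$ with probability $1-O(e^{-cD})$.

**(A4)** $P^{-1}\sum_\mu\sigma^{(m)}(w\cdot x_\mu)-\mathbb E_x\sigma^{(m)}(w\cdot x)\prec\sqrt{D/P}$, uniformly in $w$. This follows from sub-Gaussian concentration and a net.

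**(A5)** By the Funk–Hecke and Rodrigues formulas, the degree-$\ell$ component of $\sigma(w\cdot x)$ is a polynomial of degree at most $\ell$ in $h=w\cdot x$, with coefficients smooth in $q=|w|^2$. These coefficients and their derivatives are within $O(1/D)$ of those of $\mu_\ell(q)q^{\ell/2}\mathrm{He}_\ell(h/\sqrt q)/\ell!$. Hence $\Psi=a\hat\sigma(h,q)$, where $\hat\sigma-\sigma$ is a polynomial in $h$ of degree less than $K$.

Up to three derivatives of $\Psi$ in unit directions $e_j$, followed by at most one gradient in $x$, are therefore bounded by $C(1+|h|+\sum_j|e_j\cdot x|)^K$. With (A1) and Cauchy–Schwarz, this proves (14).

Also, $\nabla_w\Psi=a\,\partial_h\hat\sigma\,x+2a\,\partial_q\hat\sigma\,w$. Two-dimensional projections of $x$ are Gaussian up to $O(1/D)$, so

$$D^{-1}\mathbb E_x\big[\nabla_w\Psi(u,x)\cdot\nabla_w\Psi(u',x)\big]=aa'(\kappa_K+\kappa_\perp)+O(D^{-1/2}).$$

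The degree-$K$ components alone contribute $aa'\kappa_K+O(D^{-1/2})$.

**(A6)** Write $\mathbb E_x[\Psi(u,x)\Psi(u',x)]=aa'\,\Xi(q,q',c)$, with $c=w\cdot w'$. If $q,q'$ are bounded away from zero and $|c|\prec D^{-1/2}$, then

$$\partial_q^k\partial_{q'}^{k'}\partial_c^j\,\Xi\prec D^{-(K-j)/2}\qquad(j\le K).$$

To see this, recall Laplace's formula. At cosine $\hat c$, we have $Q_\ell=\mathbb E(\hat c+i\sqrt{1-\hat c^2}\,Z)^\ell$, where $Z$ is a coordinate of a uniform point of $S^{D-2}$. Hence $|Q_\ell|\le C(|\hat c|+D^{-1/2})^K$ for all $\ell\ge K$. By Funk–Hecke this bounds $\Xi$ itself.

The parametrization $w=\sqrt q\,e_1$, $w'=(c/\sqrt q)e_1+\sqrt{q'-c^2/q}\,e_2$ shows that all derivatives of $\Xi$ are bounded uniformly in $D$. Rescale $c$ by $\sqrt D$ and interpolate between $\Xi$ and its derivatives of arbitrarily high order, using the Landau–Kolmogorov inequality. This gives the claim.

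**(A7)** The empirical spectral law of $Q$ converges weakly in probability to $\mathrm{MP}_\alpha$ [4,5]. Its moments converge in $L^1$, because their expectations are bounded.

To check the last point, note that $Q$ has the same non-zero spectrum as $S=\sum_\mu\psi_\mu\psi_\mu^\top$, where $\psi_\mu=Y_K(x_\mu)/\sqrt{n_K}$ is a unit vector. Put $S'=S-\psi_1\psi_1^\top$. Expanding and using Hölder's inequality,

$$\mathbb E\operatorname{Tr}S^m=P\,\mathbb E\,\psi_1^\top S^{m-1}\psi_1\le C_mP\big(1+\mathbb E\,\psi_1^\top S'^{\,m-1}\psi_1\big)\le C_mP\big(1+n_K^{-1}\mathbb E\operatorname{Tr}S^{m-1}\big).$$

By induction this is $O(P)$.

## B Proof of Lemma 2

**Averages.** Let $W$ be the $n\times D$ matrix of weights. By invariance $\mathbb EW=0$. Inequality (11) in operator norm gives $\|W\|\prec\sqrt{n/D}$, and (P1) gives $|\langle w\rangle|\prec n^{-1/2}$. The variable $w_i\cdot x_\mu$ has gradient $\prec1$ and mean $\mathbb E[\langle w\rangle\cdot x_\mu]\prec1$. Hence $w_i\cdot x_\mu\prec1$.

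Let $\varphi_i=\varphi(a_i,|w_i|^2,w_i\cdot x_\mu)$, where $\varphi$ and its first derivatives have polynomial growth. Let $w^\perp$ be the part of $w$ orthogonal to $x_\mu$. Given $x_\mu$, the vector $\langle\varphi w^\perp\rangle$ has mean zero. Under a unit variation of the remaining disorder, $\sum_i(\delta\varphi_i)^2\prec1$. So its Jacobian has norm $\prec\|W\|/n+(nD)^{-1/2}\prec(nD)^{-1/2}$, and rank at most $D$. By (P1),

$$|\langle\varphi w^\perp\rangle|\prec n^{-1/2}.\tag{B1}$$

Taking $\varphi=a\,\partial_h\hat\sigma$ proves the last assertion of the lemma.

Put $s_m(x)=\langle\sigma^{(m)}(w\cdot x)\rangle$. For fixed $x$ its gradient in the disorder is $\prec n^{-1/2}$, and its mean $c_m\prec1$ does not depend on $x$. So $s_m(x)-c_m\prec n^{-1/2}$. Conditioning on $x_\mu$ gives in the same way $s_m(x_\mu)-c_m'\prec n^{-1/2}$, with one constant $c'_m$ for all $\mu\ge3$. Averaging over $\mu$ and using (A4) shows that $c_m'-c_m\prec n^{-1/2}$.

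For a function on the sphere, define

$$\beta(\varphi)=\|\varphi\|_{L^4}+\max_{\mu\ge3}\big(|\varphi(x_\mu)|+|\nabla\varphi(x_\mu)|\big).$$

With $\bar s_m=\mathbb E[s_m|X]$, the preceding bounds and (B1) give

$$\beta(\bar s_m-c_m)\prec\sqrt{D/P}.\tag{B2}$$

**Tensor bounds.** Let $|\Lambda|\le1$ and $\Lambda_0=\Lambda\circ\mathcal P$. Then $\Lambda_0[\varphi]=\Lambda[\varphi]-\mathbb E_x[p_\Lambda\varphi]$, where $p_\Lambda=\sum_{\ell<K}\sum_k\Lambda[Y_{\ell k}]Y_{\ell k}$. By (A3) and hypercontractivity, $\|p_\Lambda\|_{L^4}\prec\sqrt P$.

Suppose $\varphi$ and $\nabla\varphi$ are $\prec1$ at $x_1$ and $x_2$. Uniformly in $\Lambda$,

$$|\Lambda_0[\varphi\,x^{\otimes m}]|^2\prec D^m+\beta(\varphi)^2\times\begin{cases}PD^{(m-1)_+}&\text{for all }m,\\ D^m&\text{for }m>2K.\end{cases}\tag{B3}$$

The first term accounts for samples $1$ and $2$. The other samples are bounded by the product rule and (A2). The term containing $p_\Lambda$ is bounded through the integral operator with kernel $(x\cdot x')^m$, whose norm is at most $\min(D^{(m-1)_+},C_mD^{m/2})$.

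Moreover, $(x\cdot x'/D)^m$ is a convex combination of $Q_0,\dots,Q_m$, and $\Lambda_0$ annihilates the degrees below $K$. So (A3) gives $|\Lambda_0[x^{\otimes m}]|^2\prec D^m$. With (B2) and (B3), this yields

$$|\Lambda_0[\bar s_m\,x^{\otimes m}]|^2\prec D^{\max(m,1)}.\tag{B4}$$

**Decoupling.** Fix $j\in\{0,1,2\}$. Take independent $\omega_{il}\sim\mathcal N(0,I/D)$, and define the linear operators

$$A_k:\Lambda\mapsto\Big(\Lambda_0\Big[\sigma^{(j+k)}(w_i\cdot x)\prod_{l=1}^k(\omega_{il}\cdot x)\;x^{\otimes j}\Big]\Big)_{i\le n}.$$

Since $\max_i|a_i|\prec1$, the bounds (16) follow from $\|A_0\|^2\prec nD^{\max(j,1)}$.

Apply (11) to $A_k$ in operator norm, conditionally on $X$ and the $\omega_{il}$. By exchangeability, the conditional mean $\bar A_k$ is obtained by replacing $\sigma^{(j+k)}(w_i\cdot x)$ with $\bar s_{j+k}(x)$. The derivative of $A_k$ along $\mathsf g'$ is $A_{k+1}$, with $(\omega_{i,k+1})_i$ replaced by $\nabla W\cdot\mathsf g'$.

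Given the disorder, $\nabla W\cdot\mathsf g'$ is Gaussian with covariance at most $\|\nabla W\|^2I$. Increasing a Gaussian covariance increases the moments of every seminorm, and $\|\nabla W\|\prec D^{-1/2}$. Iterating up to $L=2K+1$, it therefore suffices to bound $\bar A_0,\dots,\bar A_{L-1}$ and $A_L$.

Given the disorder, each of these operators consists of $n$ independent blocks $B_i$. By the first case of (B3), $\|B_i\|^2\prec PD^{(j-1)_+}$. For the operator with index $k$,

$$\mathbb E_\omega|B_i\Lambda|^2=D^{-k}\,|\Lambda_0[\varphi\,x^{\otimes(j+k)}]|^2\prec D^{\max(j,1)}.$$

For $k<L$ we have $\varphi=\bar s_{j+k}$ and use (B4). For $k=L$ we have $\varphi=\sigma^{(j+L)}(w_i\cdot x)$ and use the second case of (B3). Matrix Chernoff now bounds the squared norm of each operator by

$$nD^{\max(j,1)}+PD^{(j-1)_+}\asymp nD^{\max(j,1)}.$$

On an independent sample the proof is the same, with $c_m'=c_m$. ∎

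## C The response kernel at fresh points

We prove (21). Fix $s$ and the sign of the probe; by symmetry the two signs have the same coefficients $\tilde\chi$. Write $\mathcal R=\mathcal R_s$. By invariance, $\bar{\mathcal R}=\mathbb E\mathcal R$ is block diagonal, with $w$-block $\tilde R_sI$. Put $\mathcal R^\circ=\mathcal R-\bar{\mathcal R}$.

**Concentration of the response.** The matrix $\mathcal R$ is a combination of products of the Hessian factors in (18), so $\|\mathcal R\|\prec1$. Under a unit variation of the disorder, a Hessian changes by $\nabla^3H[\delta u]+\nabla^2H_\Lambda$. By (16), (17) and (19), $\langle\|\delta\mathcal R\|^2\rangle\prec D/P$. Thus (P2) gives

$$\|\langle\mathcal R\rangle-\bar{\mathcal R}\|\prec D/\sqrt P=O(D^{-1/2}).$$

Under a unit variation of the probe's own Gaussian variables, $\mathcal R$ and $w$ change by $\prec D^{-1/2}$. Also $|\langle w\rangle|\prec\sqrt{D/P}$. Hence, for unit vectors $e,e'$ independent of those variables,

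$$e^\top\mathcal R^\circ e'\prec D^{-1/2},\qquad \sup_{|e|=1}\langle|w\cdot e|^p\rangle^{1/p}\prec D^{-1/2}\quad\text{for every }p,\tag{C1}$$

where $w$ is $\tilde w$ or $w_s$.

**Replacing $\mathcal R$ by its mean.** Let $M(u,u')=\mathbb E_x\nabla\Psi(u,x)\nabla\Psi(u',x)^\top$. Two independent probes have overlaps $\prec D^{-1/2}$, by (C1). So (A6) gives

$$M=aa'\big(\partial_c\Xi\;I_w+\partial_c^2\Xi\;w'w^\top\big)+M_1,$$

where $I_w$ is the identity on the $w$-block and $M_1$ has bounded rank. Here $\partial_c\Xi$ and $\|M_1\|$ are $\prec D^{(1-K)/2}$, while $\partial_c^2\Xi\prec D^{(2-K)/2}$.

The part of (20) containing $\mathcal R^\circ$ has squared $L^2$ norm

$$\frac{\eta^2}{D^2}\Big\langle\operatorname{Tr}\big[\mathcal R^{\circ\top}M(\tilde u,\tilde u')\,\mathcal R^{\circ\prime}M(u_s,u_s')^\top\big]\Big\rangle,$$

where primes denote a second probe. Expand the two matrices $M$.

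- The two identity terms give $D^{1-K}$ times a trace that is $\prec\sqrt D$, by (C1).
- The two rank-one terms give $D^{2-K}$ times a product containing $\tilde w'^\top\mathcal R^\circ w_s'\prec D^{-1/2}$.
- Every other term has bounded rank and norm $\prec D^{3/2-K}$.

The squared norm is therefore $\prec D^{-K-1/2}$.

**Averaging over the disorder.** After this replacement the kernel is $\langle j_\pi\rangle$, where $j_\pi$ is a kernel depending only on $\pi=(\tilde u,u_s)$. Let

$$k(\pi,\pi')=(j_\pi,j_{\pi'})_{L^2}=\frac{\eta^2}{D^2}\operatorname{Tr}\big[\bar{\mathcal R}^\top M(\tilde u,\tilde u')\,\bar{\mathcal R}\,M(u_s,u_s')^\top\big].$$

At overlaps $\prec D^{-1/2}$, (A6) gives $\|M\|_F\prec D^{1-K/2}$, and a unit derivative of $M$ has Frobenius norm $\prec D^{(3-K)/2}$. Thus $|\nabla_\pi k|\prec D^{1/2-K}$.

Let $\mathcal S$ be the set of $\pi'$ of norm at most $D^\epsilon$ whose two weight vectors have norm at least a small constant. A probe lies in $\mathcal S$ outside a negligible event. By (C1) and (19), the gradient of $\langle k(\pi,\pi')\rangle$ in the disorder is $\prec D^{1/2-K}P^{-1/2}$, uniformly over $\pi'\in\mathcal S$, up to factors $D^{O(\epsilon)}$. By (P2), up to such factors,

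$$\sup_{\pi'\in\mathcal S}\big|\big(\langle j_\pi\rangle-\mathbb Ej_\pi,\;j_{\pi'}\big)_{L^2}\big|\prec D^{-K}\,\frac D{\sqrt P}.$$

Integrate $\pi'$ against the probe law at fixed disorder and against its disorder average, and subtract. Since $\epsilon$ is arbitrary, this gives $\|\langle j_\pi\rangle-\mathbb Ej_\pi\|_{L^2}^2\prec D^{-K-1/2}$.

**The averaged kernel.** The kernel $\mathbb Ej_\pi$ is rotation invariant and has no degree below $K$. So it equals $\sum_{\ell\ge K}b_\ell Q_\ell$, where $b_\ell$ is the trace of its degree-$\ell$ block. Cauchy–Schwarz gives $\sum_\ell|b_\ell|\prec1$. The degrees above $K$ therefore have total squared norm $\prec1/n_{K+1}$. By (A5) and the concentration of the order parameters,

$$b_K-\tilde\chi^K_s\prec D^{-1/2},\qquad\sum_\ell b_\ell-\tilde\chi_s^K-\tilde\chi_s^\perp\prec D^{-1/2}.$$

Since $\|Q_K\|_{L^2}^2=1/n_K$, the first bound in (21) follows.

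**The diagonal.** Fix $x$. By (A5), $\nabla\Psi(u,x)$ is a multiple of $(0,x)$, with coefficient $\prec1$, plus a vector of norm $\prec1$. By (C1), replacing $\mathcal R$ with $\bar{\mathcal R}$ changes $J_s(x,x)$ by $\prec D^{-1/2}$. By (19), the gradient of $\langle j_\pi(x,x)\rangle$ in the disorder is $\prec\sqrt{D/P}$, and its mean is $\sum_\ell b_\ell$. Then (P1) gives the second bound in (21). ∎
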